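\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\textbf{Seven Axioms from Two Comparisons: a short proof for the
Constant Potts Model}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Kleinberg's three axioms for clustering from distances cannot hold
together. Willson and Warnow formulated seven axioms for simple unweighted
graphs and showed that these can: the Constant Potts Model (CPM) satisfies
all of them at every resolution $0<\gamma<1$. We give a shorter,
self-contained proof that compares an optimal clustering with just two kinds
of rival. Reclustering a union of clusters yields four axioms, and turning
one set of nodes into a cluster yields the other three. The proof handles
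ties between optima, and it shows that every $n$-clique with at most
$\gamma(n-1)$ outgoing edges is returned as a cluster. We also reprove the
companion negative results, replacing the case analysis for Modularity by a
calculation on stars.

\section*{Author summary}
Seven natural requirements on a graph clustering method were known to be met
by the Constant Potts Model. We derive all seven from two short lemmas. The
same lemmas show that the model finds any clique that is loosely attached to
its surroundings, whatever those surroundings are.

\section*{Introduction}
A graph clustering method partitions the nodes of a network into clusters,
and one way to assess such a method is to test it against axioms. Kleinberg
\cite{kleinberg} showed in 2002 that, when the input is a distance function,
no method is rich, consistent and scale-invariant at once. Later studies
adapted these axioms to quality functions on weighted graphs
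\cite{vlm,browet}. A separate line of work began with the resolution limit of
Modularity \cite{fb} and led to the Constant Potts Model \cite{tvn}.

Willson and Warnow \cite{ww} brought these questions together in seven axioms
for simple unweighted graphs. Their main theorem \cite[Theorem 3]{ww} states
that CPM satisfies all seven, so that there is no impossibility result in this
setting. Their proof, the only one of the full theorem that we know, uses five
lemmas and a theorem from \cite{tvn}.

We prove the theorem with two lemmas and no outside result. The saving comes
from grouping the axioms. The three Consistency axioms and the Fixed Point
axiom are special cases of one statement. Richness, Connectivity and
Pair-of-Cliques all follow from one inequality, which says that making a given
set into a cluster cannot improve an optimal clustering. Two further
subsections, independent of the main proof, treat Modularity and iterative
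$k$-core (IKC) clustering.

\section*{Background}
A \emph{network} is a finite simple unweighted graph $N=(V,E)$, and a
\emph{clustering} is a partition of $V$. For $C\subseteq V$, let $e_C$ be the
number of edges inside $C$, and let $d_C$ be the sum of the degrees in $N$ of
the nodes of $C$. An edge \emph{leaves} $C$ if exactly one of its ends is in
$C$. An \emph{edge cut} of $C$ is the set of edges between $S$ and
$C\setminus S$, for some $\emptyset\ne S\subsetneq C$. We write $m=|E|$.

\subsection*{Clustering methods}

\subsubsection*{The Constant Potts Model}
As in \cite{ww}, the resolution $\gamma$ is a fixed number in $(0,1)$. The
method CPM($\gamma$) maximizes
\[
  \sum_{C}\left[e_C-\gamma\binom{|C|}{2}\right],
\]
where the sum is over the clusters.

The axioms speak of a single output, whereas several clusterings may be
optimal. Our lemmas hold for every optimal clustering. To obtain a
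single-valued method as well, label the nodes by distinct integers, which they
keep in subgraphs, and order the pairs of nodes lexicographically. Of two
clusterings, \emph{prefer} the one that keeps together the first pair on which
they disagree. This is a total order, and CPM($\gamma$) returns the most
preferred optimal clustering.

\subsubsection*{Modularity}
Modularity \cite{ng} maximizes $\sum_C\left[e_C/m-(d_C/2m)^2\right]$.
Following \cite{ww}, only clusterings into connected clusters are allowed. In
particular, an edgeless network is clustered into singletons.

\subsubsection*{IKC}
A $k$-core is a maximal connected subgraph of minimum degree at least $k$.
IKC \cite{wedell}, with the parameter $k_0=0$ used in \cite{ww}, repeatedly
removes a $k$-core with $k$ as large as possible. A removed core $C$ becomes a
cluster if its Modularity term in the input network is positive, that is, if
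$4me_C>d_C^2$. Otherwise its nodes become singletons.

\section*{The distanceless axioms}
The axioms of \cite{ww} ask the following of a method $M$.
\begin{itemize}
\item \textbf{Richness:} Each partition of a finite set $V$ equals $M(V,E)$
for some edge set $E$.
\item \textbf{Standard Consistency:} Adding edges within the clusters of
$M(N)$ and deleting edges between them does not alter the output.
\item \textbf{Refinement Consistency:} The same, except that a cluster
receiving new edges may be subdivided.
\item \textbf{Inter-edge Consistency:} Deleting edges between the clusters of
$M(N)$ does not alter the output.
\item \textbf{Connectivity:} There is a non-negative, non-decreasing function
$f$ tending to infinity such that, in every network, each edge cut of a
returned cluster with $n\ge2$ nodes has more than $f(n)$ edges.
\item \textbf{Pair-of-Cliques:} For all sufficiently large $n$, whenever a
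component of a network consists of two disjoint $n$-cliques $A$ and $B$ joined
by one edge (the \emph{bridge}), both $A$ and $B$ are returned as clusters.
\item \textbf{Fixed Point:} On the subgraph induced by any collection of
clusters of $M(N)$, the method returns that collection.
\end{itemize}

\section*{Results}

\subsection*{Theory for CPM}

\begin{theorem}[{\cite[Theorem 3]{ww}}]\label{thm:cpm}
For every $\gamma\in(0,1)$, CPM($\gamma$) satisfies all seven axioms.
\end{theorem}

Identify a clustering with the set $P$ of unordered pairs of distinct nodes
that it keeps together. Give a pair weight $w=1-\gamma$ if it is an edge and
$w=-\gamma$ if it is not. The CPM score of $P$ is then its total weight
$w(P)$. Hence $P$ is optimal exactly when
\begin{equation}\label{eq:opt}
  w(P\setminus Q)\ \ge\ w(Q\setminus P)
  \qquad\text{for every clustering } Q.
\end{equation}

\begin{lemma}\label{lem:recluster}
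Let $P$ be optimal for $N$, and let $P'$ be formed by some of its clusters,
with union $U$. Obtain $N'$ from the subgraph induced on $U$ by adding any
edges within these clusters and deleting any edges between them. Then $P'$ is
optimal for $N'$. If $P$ is the output on $N$, then $P'$ is the output on $N'$.
\end{lemma}

\begin{proof}
Given a clustering $Q'$ of $U$, extend it to a clustering $Q$ of $V$ by the
clusters of $P$ outside $U$. Then $P'\setminus Q'=P\setminus Q$ and
$Q'\setminus P'=Q\setminus P$. The weights $w'$ of $N'$ satisfy $w'\ge w$ on
$P'$ and $w'\le w$ on the other pairs in $U$, so
\[
  w'(P'\setminus Q')\ \ge\ w(P\setminus Q)\ \ge\ w(Q\setminus P)
  \ \ge\ w'(Q'\setminus P').
\]
Thus $P'$ is optimal. If $Q'$ ties with $P'$, then equality holds throughout
and $Q$ ties with $P$. The two ties are decided alike, since they involve the
same set differences.
\end{proof}

\begin{lemma}\label{lem:extract}
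In every optimal clustering $P$:
\begin{itemize}
\item[(a)] each edge cut of a cluster $C$ has at least $\gamma(|C|-1)$ edges;
\item[(b)] each clique $S$ with at most $\gamma(|S|-1)$ edges leaving it is a
cluster.
\end{itemize}
\end{lemma}

\begin{proof}
For a nonempty $S\subseteq V$, form $Q$ by taking the nodes of $S$ out of
their clusters and making $S$ a cluster. Then $P\setminus Q$ consists of the
pairs of $P$ with exactly one node in $S$, and $Q\setminus P$ consists of the
pairs in $S$ that $P$ separates. If $s$ is the number of edges in
$P\setminus Q$, then \eqref{eq:opt} reads
\begin{equation}\label{eq:extract}
  s\ \ge\ \gamma\,|P\setminus Q|+w(Q\setminus P).
\end{equation}
When $S$ is a proper subset of a cluster $C$, this says
$s\ge\gamma|S||C\setminus S|\ge\gamma(|C|-1)$, which is (a).

For (b), let $S$ be an $n$-clique that is not a cluster. It suffices to show
$s>\gamma(n-1)$. If $S$ lies in a larger cluster, this follows from (a).
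Otherwise $P$ splits $S$, so $n\ge2$ and $Q\setminus P$ consists of at least
$n-1$ pairs, all of them edges. Then \eqref{eq:extract} gives
$s\ge\gamma s+(1-\gamma)(n-1)$, so $s\ge n-1>\gamma(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cpm}]
Lemma \ref{lem:recluster} with $U=V$ is Standard Consistency, which implies
Refinement and Inter-edge Consistency. With no edges changed, it is the Fixed
Point axiom. Lemma \ref{lem:extract}(a) gives Connectivity with
$f(x)=\gamma x/3$. Lemma \ref{lem:extract}(b) gives Pair-of-Cliques for
$n\ge1+1/\gamma$, since only one edge leaves each clique. It also gives
Richness: make each prescribed cluster a clique, and add no other edges.
\end{proof}

\subsection*{Theory for Modularity}

\begin{theorem}[{\cite[Theorem 4]{ww}}]\label{thm:mod}
However ties are broken, Modularity satisfies Richness and none of the other
six axioms.
\end{theorem}

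Merging two clusters $S$ and $T$ joined by $t\ge1$ edges keeps all clusters
connected, and changes the score by
\begin{equation}\label{eq:merge}
  \frac{2mt-d_Sd_T}{2m^2}.
\end{equation}
For $k,\ell\ge1$, let $D(k,\ell)$ consist of a star with $k$ leaves, a star
with $\ell$ leaves, and an edge between their centers.

\begin{lemma}\label{lem:stars}
In a Modularity-optimal clustering, a component that is a star is a cluster. A
component $D(k,\ell)$ is a cluster if $2m>(2k+1)(2\ell+1)$, and otherwise its
two stars are clusters.
\end{lemma}

\begin{proof}
Clusters are connected, so each lies in one component, and a leaf separated
from its neighbor is a singleton. By \eqref{eq:merge}, merging such a leaf
with its neighbor's cluster $T$ would raise the score, as $d_T<2m$. So every
leaf is clustered with its neighbor, which settles stars. For $D(k,\ell)$, the
only remaining choice is whether to merge its two stars. This is decided by
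\eqref{eq:merge}, whose numerator $2m-(2k+1)(2\ell+1)$ is odd and hence
nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
Placing a star on each prescribed cluster, with singletons left isolated,
proves Richness. Stars can be arbitrarily large and have cut edges, so
Connectivity fails. Given a pair of cliques $A,B$ of any size, add isolated
edges until $2m>d_Ad_B$. By \eqref{eq:merge}, $A$ and $B$ cannot both be
clusters, so Pair-of-Cliques fails.

One example handles the other four axioms. By Lemma \ref{lem:stars}, a
component $D=D(2,2)$ is a cluster when $m\ge13$ and forms two clusters when
$m\le12$. The disjoint union of $D$ and $D(3,4)$ has $5+8=13$ edges. So $D$ is
a cluster, while $D(3,4)$ is split because $26<63$. Reclustering $D$ alone
($m=5$) splits it, violating Fixed Point. Deleting the central edge of
$D(3,4)$, which runs between clusters, makes $m=12$ and also splits $D$,
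violating Inter-edge and Standard Consistency. After this deletion, join two
leaves of the three-leaf star. The new edge lies within a cluster, yet it
restores $m=13$ and merges the two halves of $D$, violating Refinement
Consistency.
\end{proof}

\subsection*{Theory for IKC}
We include this result for completeness. The examples are adapted from those
in \cite{ww}, which are already small.

\begin{theorem}[{\cite[Theorem 5]{ww}}]
IKC satisfies none of the seven axioms.
\end{theorem}

\begin{proof}
Since $4me_V=d_V^2$, a network with at least two nodes is never returned as
one cluster. So Richness fails, and Fixed Point fails on each non-singleton
cluster found below.

Add one isolated edge to each of the following networks. A pair of $n$-cliques
with $n\ge3$ is an $(n-1)$-core $C$ containing no $n$-core. It is returned
whole, because $4me_C>4e_C^2=d_C^2$. Thus Connectivity and Pair-of-Cliques
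fail.

Now take $n=3$ and delete an edge of $B$ that meets the bridge, so that $m=7$.
IKC returns the triangle $A$, as $84>49$, and then the path $B$, as $56>25$.
Restoring the edge merges them, so Standard and Refinement Consistency fail.

Finally, attach four leaves to a triangle, so that $m=8$. The triangle is
rejected, as $96<100$, and these seven nodes become singletons. Once the four
pendant edges are deleted, the triangle is accepted, as $48>36$. So Inter-edge
Consistency fails.
\end{proof}

\section*{Discussion}

\subsection*{Relationship to other work}
The axioms and the three theorems are due to Willson and Warnow, and the
individual steps of our proofs have precedents. The pair form of the CPM score
appears in \cite{tvn}. Up to sign and an additive constant, it is the
correlation clustering objective LambdaCC of Veldt, Gleich and Wirth
\cite{vgw}. Lemma \ref{lem:recluster} joins the substitution argument of
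Traag, Van Dooren and Nesterov \cite[Theorem 3]{tvn} to the monotonicity
argument of \cite[Lemmas 3 and 4]{ww}. Related monotonicity and locality
properties of CPM are recorded in \cite{vlm,browet}.

Lemma \ref{lem:extract}(a) is the known cut bound for CPM
\cite{tvn,leiden,ww}. The argument in (b) that a loosely attached clique is
not split is familiar from data reduction for cluster editing; see the almost
clique rule of B\"ocker, Briesemeister and Klau \cite{bbk} and the cut-based
rules of Cao and Chen \cite{cc}. Our contribution is to organize these ideas
so that two comparisons give the whole theorem.

For Modularity, the merging criterion underlies \cite{fb}, and the fact that a
leaf is never a singleton is due to Brandes et al.\ \cite{brandes}. The device
of altering one component in order to affect another through $m$ is used in
\cite{vlm,ww}.

\subsection*{Summary of theoretical results}
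Table \ref{tab:compare} compares the two proofs of Theorem \ref{thm:cpm}. The
original is also elementary. Ours dispenses with its separate treatment of
additions and deletions, its induction on added edges, its calculation with
binomial coefficients, its separate argument for Richness, and its appeal to
\cite{tvn}. For Theorem \ref{thm:mod}, Lemma \ref{lem:stars} and one example
replace three appendix lemmas, which include a comparison of six ways of
splitting a pair of cliques, as well as results quoted from four other papers.

\begin{table}[ht]
\centering
\caption{\textbf{Where each axiom is proved for CPM.}}
\label{tab:compare}
\begin{tabular}{l|ll}
\hline
Axiom & In \cite{ww} & Here\\
\hline
Inter-edge Consistency & Lemma 3 & Lemma \ref{lem:recluster}\\
Standard and Refinement Consistency & Lemmas 3, 4 & Lemma \ref{lem:recluster}\\
Fixed Point & quoted from \cite{tvn} & Lemma \ref{lem:recluster}\\
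Connectivity & Lemma 5 & Lemma \ref{lem:extract}\\
Pair-of-Cliques & Lemmas 5, 6 & Lemma \ref{lem:extract}\\
Richness & Lemma 2 & Lemma \ref{lem:extract}\\
\hline
\end{tabular}
\end{table}

The shorter proof also settles two points of detail. First, the consistency
arguments of \cite{ww} show that an optimal clustering remains optimal. Lemma
\ref{lem:recluster} shows in addition that, under a fixed rule for ties, it
remains the output. Second, the Pair-of-Cliques argument of \cite{ww} uses
Connectivity to exclude clusters containing the bridge. Connectivity excludes
only large clusters of this kind, and not, for example, the two ends of the
bridge. Lemma \ref{lem:extract}(b) excludes them all.

Some further argument is indeed needed at that point, because the other six
axioms do not imply Pair-of-Cliques. To see this, run our method with
$\gamma=1$, where the optimal clusterings are the partitions into cliques.
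Lemmas \ref{lem:recluster} and \ref{lem:extract}(a) hold with the same proofs.
Richness holds too, since the preferred optimum of a disjoint union of cliques
keeps every edge. But if the bridge is the first pair in the order, its ends
are kept together however large the cliques are.

The statement of \cite[Theorem 3]{ww} reads ``$\gamma>0$'', under that paper's
standing assumption that $\gamma<1$. The assumption cannot be dropped: for
$\gamma>1$ all weights are negative, and only singletons are returned.

\subsection*{The Resolution Limit}
Willson and Warnow regard Pair-of-Cliques as a first test of whether a method
finds obvious communities, and they ask for a fuller analysis. Lemma
\ref{lem:extract}(b) is a step in that direction, as it assumes nothing about
the network beyond the number of edges leaving the clique. For example, in the
ring of $n$-cliques of \cite{fb}, two edges leave each clique. So for
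$n\ge1+2/\gamma$ the cliques form the unique optimum among all clusterings,
however long the ring is. This complements the calculation in \cite{tvn} of
when CPM gains by merging consecutive cliques.

\section*{Conclusion}
CPM scores a clustering by a sum over pairs of nodes, in which each term
depends only on whether the pair is an edge. This gives the Consistency and
Fixed Point axioms in a single step. Because edges count positively and
non-edges negatively, making one set into a cluster gives the remaining three.
The proof uses exact optimality, and it makes no claim about the clusterings
that heuristics for CPM return.

\end{document}
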